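# The limits of precise expressions for random projections: Sharp thresholds for low-rank approximation and sketch-and-project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching compresses a data matrix by projecting it onto a random subspace. For sketch sizes below the stable rank, the expected projection follows one ridge-type formula for all sub-gaussian sketches, and this has been conjectured to persist at larger sizes. We determine how far it persists. The answer depends on two numbers computed from the atoms of the entry distribution: one governs low-rank approximation and the other governs iterative solvers. We bound the expected projection for every matrix and every sketch size, and we construct examples showing that both numbers are optimal. When the squared singular values decay with limiting ratio α, the low-rank error has three regimes. For Rademacher sketches, the formula is asymptotically exact if α = 1. It is too small by a universal factor Φ(α) > 1 if 1/2 < α < 1. If α < 1/2, it is wrong by an exponential factor, as is every other formula based on singular values alone.

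## 1 Introduction

Randomized algorithms for low-rank approximation, kernel methods and iterative optimization often access a large $m\times n$ matrix $A$ only through a sketch $SA$. Throughout, $A$ has rank $n$ and squared singular values $\lambda_1\ge\dots\ge\lambda_n$. The $k\times m$ matrix $S$, with $1\le k<n$, consists of independent copies of a sub-gaussian variable $\xi$ with mean zero and variance one. The average behavior of these algorithms is determined by the expectations of
$$P=(SA)^\dagger SA\qquad\text{and}\qquad P_\perp=I-P .$$

Dereziński, Liang, Liao and Mahoney [DLLM20] introduced the surrogate
$$\bar P_\perp(k)=(\gamma_kA^\top A+I)^{-1},\qquad\text{where}\quad\sum_i\frac{\gamma_k\lambda_i}{1+\gamma_k\lambda_i}=k .$$
They proved that it matches $\mathbb E[P_\perp]$ up to a factor $1\pm O(r^{-1/2})$ when $k$ is a fixed fraction of the stable rank $r=\|A\|_F^2/\|A\|^2$. Their experiments showed agreement far beyond this range, for both Gaussian and Rademacher sketches, and they conjectured that the theorem extends to $k>r$. The extension matters because the decaying spectra for which they derived explicit formulas have bounded stable rank. We locate the decay rates at which it breaks down.

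### 1.1 Main result

Set $\bar P_\perp(0)=I$, set $\bar P_\perp(j)=0$ for $j\ge n$, and let $\bar P(j)=I-\bar P_\perp(j)$. Define
$$\theta=\max\Big\{\Pr(\xi=0),\ \sum_x\Pr(\xi=x)^2\Big\},\qquad \omega=\max_x\Pr(\xi=x).$$
Then $\theta\le\omega<1$. Both numbers are $0$ for Gaussian entries and $1/2$ for Rademacher entries. They can differ: a standardized Bernoulli$(1/3)$ variable has $\theta=5/9$ and $\omega=2/3$.

**Theorem 1.** *The bounds below hold for all $A$ and $k$, with constants $c,C>0$ that depend only on $\beta$ and the law of $\xi$.*

*(a) If $\theta<\beta<1$, then*
$$c\,\bar P_\perp(k+1)\ \preceq\ \mathbb E[P_\perp]\ \preceq\ C\sum_{j=0}^k\beta^j\,\bar P_\perp(k-j).$$

*(b) If $\omega<\beta<1$, then*
$$c\,\bar P(k-1)\ \preceq\ \mathbb E[P]\ \preceq\ C\sum_{j\ge0}\beta^j\,\bar P(k+j).$$

*(c) Both thresholds are optimal. No constant $C$ works in (a) if $\beta<\theta$, or in (b) if $\beta<\omega$.*

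Thus the sketch behaves like the surrogate at a randomly shifted size, and the two tails of the shift decay at rates $\theta$ and $\omega$. There is no assumption on the stable rank, the condition number or the singular vectors.

### 1.2 Low-rank approximation

The surrogate for $\mathrm{Err}(A,k)=\mathbb E\|A-AP\|_F^2$ is $k/\gamma_k$. Fix a positive, non-increasing, summable sequence with $\lambda_{i+1}/\lambda_i\to\alpha\in(0,1]$. Polynomial decay corresponds to $\alpha=1$. Let $\mathcal A_k$ be the set of all matrices whose squared singular values are $\lambda_1,\dots,\lambda_n$ for some $n\ge k^2$.

**Theorem 2.** *The following hold as $k\to\infty$.*

*(a) If $\alpha=1$, then $(1-o(1))\bar P_\perp(k)\preceq\mathbb E[P_\perp]\preceq(1+o(1))\bar P_\perp(k)$, uniformly on $\mathcal A_k$.*

*(b) If $\theta<\alpha<1$, then, uniformly on $\mathcal A_k$,*
$$\frac{\mathrm{Err}(A,k)}{k/\gamma_k}\ \longrightarrow\ \Phi(\alpha):=\lim_{R\to\infty}\alpha^{R-1/2}\,\mathbb E\operatorname{tr}W_R^{-1},\qquad W_R=\sum_{i\ge0}\alpha^ig_ig_i^\top,$$
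*where the $g_i$ are independent $N(0,I_R)$ vectors. For every $\alpha\in(0,1)$ we have $1<\Phi(\alpha)<\infty$ and $\Phi(\alpha)\ge\frac1{23}\log\frac1\alpha$.*

*(c) If $\alpha\le\theta$, then*
$$\sup_{A\in\mathcal A_k}\mathrm{Err}(A,k)=(\theta+o(1))^k,\qquad \inf_{A\in\mathcal A_k}\mathrm{Err}(A,k)=(\alpha+o(1))^k .$$

On these spectra, the conjectured extension with vanishing relative error therefore holds if and only if $\alpha=1$. For $\lambda_i=\alpha^{i-1}$, the explicit formula $k/(\sqrt\alpha(\alpha^{-k}-1))$ of [DLLM20] must be multiplied by $\Phi(\alpha)$, even for Gaussian sketches. After this correction it is asymptotically exact for every entry distribution with $\theta<\alpha$.

For $\alpha<\theta$ no correction is possible, because matrices with identical singular values have exponentially different errors. Taking $A$ to be the square root of a kernel matrix gives the same conclusions for the trace norm error of the sketched Nyström method.

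### 1.3 Randomized iterative optimization

The generalized Kaczmarz method contracts the expected squared error by at least a factor $1-\kappa$ per step, where $\kappa=\lambda_{\min}(\mathbb E[P])$ [GR15]. The surrogate $\bar\kappa=\lambda_{\min}(\bar P(k))$ is justified in [DLLM20] only up to an additive error, and is expected there to be much more accurate than that. Its accuracy is governed by the second threshold.

**Theorem 3.** *(a) Let $\lambda_i=\alpha^{i-1}$ with $0<\alpha<1$, and let $2\le k<n$. Then $\bar\kappa\asymp\alpha^{n-k}$. If $\alpha>\omega$, then also $\kappa\asymp\bar\kappa$. The implied constants depend only on $\alpha$ and $\xi$.*

*(b) For every $n$ there is a choice of left singular vectors such that $\kappa\ge c\,\omega^n/n^3$ for all singular values and all $k$. Here $c>0$ depends only on $\xi$.*

So for $\alpha<\omega$ and fixed $k$, the surrogate can underestimate $\kappa$ by a factor exponential in $n$. When $\theta<\alpha<\omega$, it predicts the low-rank error up to a constant but fails for the solver.

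### 1.4 Related work

Worst-case bounds for Gaussian low-rank approximation appear in [HMT11] and were made sharp by Epperly and Webber [EW26]. Dereziński and Rebrova [DR24] lower bound $\kappa$ for Gaussian sketches without a stable rank condition. Their two-sided bound for sub-gaussian sketches requires the stable rank to dominate both $k$ and the logarithm of the condition number.

Theorem 2(a) agrees with the high-probability approximations for ridge regression in [CM24], and with the Gaussian asymptotics $\mathrm{Err}\sim k/\gamma_k$ of Akhtiamov, Ghane and Hassibi [AGH25]. The latter is stated without a condition on the spectrum. Theorem 2(b) shows that one is needed.

It is known that a discrete sketch can miss a leading direction. This effect appears in the experiments of [EW26] at small sketch sizes. Yang [Yan26] uses it to show that the worst-case mean relative error of a finitely supported sketch is unbounded, and then studies random singular vectors at a fixed sketch size. We show that this event determines the exact threshold for the low-rank error, while a different event determines the threshold for $\mathbb E[P]$. The number $\theta$ also governs the singularity probability of finitely supported i.i.d. matrices [Tik20, JSS21]. We do not use those results.

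Our proofs borrow three ideas. Elementary symmetric polynomials were used as potentials for volume sampling in [DRVW06, DR10]. Lemma 4(b) is a robust version of a bound of Odlyzko [Odl88]. In Appendix B we apply a central limit theorem on a delocalized subspace, a method due to Tao and Vu [TV10]; see also [NV18].

## 2 Sharp analysis of the projection

Our technical result compares $P$ with volume sampling and controls all moments. Let $B\succeq0$ have eigenvalues $b=(b_i)$ and eigenvectors $u_i$. Write $e_j(B)=e_j(b)$ for the $j$th elementary symmetric polynomial, and $b_{-i}$ for $b$ with entry $i$ removed. For $1\le j\le\operatorname{rank}B$, define
$$M_j(B)=\sum_i\pi_iu_iu_i^\top,\qquad \pi_i=\frac{b_i\,e_{j-1}(b_{-i})}{e_j(b)},\qquad N_j(B)=B\,(I-M_j(B)),$$
and put $M_0(B)=0$ and $N_0(B)=B$. The $\pi_i$ are the inclusion probabilities of a random $j$-subset $T$ drawn with probability proportional to $\prod_{i\in T}b_i$. Hence $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j=j$.

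Let $V_j=M_j(A^\top A)$, so that $V_0=0$ and $V_n=I$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Theorem 4.** *We have $\mathbb E[P_\perp]\succeq c\,(I-V_k)$ and $\mathbb E[P]\succeq c\,V_k$. For $p\ge1$ and $y\in\mathbb R^n$,*
$$\|y^\top P_\perp y\|_p\le C\sum_{j=0}^k\beta^j\,y^\top(I-V_{k-j})y\qquad\text{if }\ \theta^{1/p}<\beta<1,\tag{1}$$
$$\|y^\top Py\|_p\le C\sum_{j=0}^{n-k}\beta^j\,y^\top V_{k+j}\,y\qquad\text{if }\ \omega^{1/p}<\beta<1.\tag{2}$$
*The constants $c,C>0$ depend only on $p$, $\beta$ and the law of $\xi$.*

### 2.1 Proof sketch of Theorem 4

The complete proof is in Appendix A. We reveal the rows of $S$ one at a time. Each row $s$ replaces the current residual $B$, initially $AA^\top$, by a Schur complement $B/s$.

**Step 1.** We prove an exact update formula
$$v^\top N_{j-1}(B/s)\,v=v^\top N_j(B)\,v\cdot\frac{s^\top M's}{s^\top M_j(B)s},$$
where $\operatorname{tr}M'=j$ and $\|M'-M_j(B)\|_F\le3$. The denominator has at least $j$ effective degrees of freedom, however ill-conditioned $B$ is.

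**Step 2.** Unless the denominator is very small, the ratio has moments $1+O(j^{-3/2})$. These errors are summable over $j$.

**Step 3.** The denominator is very small with probability at most about $\min\{\theta,\omega^j\}$. For (1) we discard the offending rows, so each lost row carries weight about $\theta$. For (2) we start at $j$ large enough that no row offends, which produces the rate $\omega$.

### 2.2 Proof of Theorem 1(a) and (b)

Let $\mu_j=e_{j+1}(\lambda)/e_j(\lambda)$. By Newton's inequalities, $\mu_j$ is non-increasing in $j$.

**Lemma 1.** *For $1\le j<n$ we have $\mu_j\le1/\gamma_j\le\mu_{j-1}$ and $\bar P(j-1)\preceq V_j\preceq\bar P(j+1)$.*

*Proof.* If a sum of independent Bernoulli variables has an integer mean, then that mean is a mode [Dar64]. With success probabilities $\gamma_j\lambda_i/(1+\gamma_j\lambda_i)$, the mean is $j$, and the probability of $l$ successes is proportional to $\gamma_j^le_l(\lambda)$. This proves the first claim.

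Let $\mu'_j$ be the ratios formed from $\lambda_{-i}$. Since $e_l(\lambda)=e_l(\lambda_{-i})+\lambda_ie_{l-1}(\lambda_{-i})$, the mediant inequality gives $\mu_j\le\mu'_{j-1}\le\mu_{j-1}$. Thus $\pi_i/(1-\pi_i)=\lambda_i/\mu'_{j-1}$ lies between $\gamma_{j-1}\lambda_i$ and $\gamma_{j+1}\lambda_i$, where $\gamma_0=0$ and $\gamma_n=\infty$. ∎

Parts (a) and (b) follow from Theorem 4 with $p=1$. The index shift in Lemma 1 changes $C$ by at most a factor $2/\beta$.

## 3 Explicit examples under known spectral decay

For $\lambda_i=\alpha^{i-1}$ with $\alpha<1$, the $q$-binomial theorem gives $\mu_j=\alpha^j(1-\alpha^{n-j})/(1-\alpha^{j+1})$. By Lemma 1,
$$\gamma_j\asymp\alpha^{-j},\qquad\lambda_{\min}(\bar P(j))\asymp\alpha^{n-j}\qquad(1\le j<n).\tag{3}$$

### 3.1 The threshold for the residual

Take $A=\operatorname{diag}(\sqrt{\lambda_i})$. One of the two vectors $u=(1,0,\dots,0)$ and $u=(1,-1,0,\dots,0)$ satisfies $\Pr(Su=0)=\theta^k$. On that event $x=A^{-1}u$ lies in the kernel of $SA$, so $\|AP_\perp\|_F^2\ge\|Ax\|^2/\|x\|^2\ge\lambda_2$. Therefore
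$$\mathrm{Err}(A,k)\ge\lambda_2\,\theta^k.\tag{4}$$

Suppose the upper bound in Theorem 1(a) held for some $\beta<\theta$. Choose $\lambda_i=\alpha^{i-1}$ with $\beta<\alpha<\theta$. Then (3) would give $\mathrm{Err}(A,k)=O(k\alpha^k)$, contradicting (4). This proves the first half of Theorem 1(c).

### 3.2 The threshold for the projection

*Proof of Theorem 3.* Part (a) follows from (3) and Theorem 1(b), applied with $\omega<\beta<\alpha$.

For (b), assume $\omega>0$. Take $m=n+1$, and let the $i$th column of $A$ be $\sqrt{\lambda_i}\,u_i$, where
$$u_i=\frac{1}{\sqrt{i(i+1)}}\,(\underbrace{1,\dots,1}_{i},-i,0,\dots,0)^\top$$
are the orthonormal Helmert vectors. Let $s$ be the first row of $S$ and put $x=A^\top s$. Then $P\succeq xx^\top/\|x\|^2$ whenever $x\ne0$.

Given a unit vector $y$, pick $i$ with $y_i^2\ge1/n$. Condition on the event $\mathcal F$ that the first $i$ entries of $s$ all equal a fixed most likely value of $\xi$. This event has probability at least $\omega^n$. On $\mathcal F$ we have $u_l^\top s=0$ for $l<i$, and hence
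$$\mathbb E[\|x\|^2\mid\mathcal F]\le Cn\lambda_i,\qquad y^\top x=w^\top s\quad\text{for }\ w=\sum_{l\ge i}\sqrt{\lambda_l}\,y_lu_l .$$

The vector $w$ is constant on its first $i$ coordinates and sums to zero. By Cauchy–Schwarz, its remaining coordinates carry at least a fraction $1/(n+1)$ of $\|w\|^2\ge\lambda_i/n$. So $X=y^\top x$ has conditional second moment at least $\lambda_i/(2n^2)$. Its conditional fourth moment is at most a constant times the square of the second. Hölder's inequality then gives $\mathbb E[|X|\mid\mathcal F]\ge c\sqrt{\lambda_i}/n$. Finally,
$$\mathbb E[y^\top Py\mid\mathcal F]\ge\frac{\mathbb E[|X|\mid\mathcal F]^2}{\mathbb E[\|x\|^2\mid\mathcal F]}\ge\frac c{n^3}.\qquad∎$$

Suppose the upper bound in Theorem 1(b) held for some $\beta<\omega$. Choosing $\beta<\alpha<\omega$ and $k=2$ would give $\kappa=O(\alpha^n)$ for this matrix, a contradiction. This completes the proof of Theorem 1.

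## 4 Conclusions

Beyond the stable rank, the accuracy of the ridge surrogate is decided by comparing the spectral decay with the atoms of the entry distribution. We found the exact thresholds for the residual and for the projection, and the universal constant that corrects the low-rank error above the first threshold. At $\alpha=\theta$ we determine only the exponential order of the error, and at $\alpha=\omega$ we do not know whether $\kappa\asymp\bar\kappa$. Rates of convergence in Theorem 2 and a closed form for $\Phi$ also remain open.

## A Proof of Theorem 4

Constants in this appendix never depend on the matrices or their dimensions.

For $B\succeq0$, let $B/s=B-Bss^\top B/(s^\top Bs)$ if $Bs\ne0$, and let $B/s=B$ otherwise. The range of $B/s$ is $\operatorname{range}(B)\cap s^\perp$. Since
$$v^\top(B/s)v=\min_x\,(v-xs)^\top B(v-xs),$$
these operations commute, decrease $B$, and are monotone in $B$. Let $s_1,s_2,\dots$ be the rows of $S$, extended to an infinite i.i.d. sequence. Put $K=AA^\top$ and $B_t=K/s_1/\cdots/s_t$. Then $B_k=AP_\perp A^\top$.

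The matrix determinant lemma gives
$$(s^\top Bs)\det(I+z(B/s))=\sum_ib_i(u_i^\top s)^2\prod_{l\ne i}(1+zb_l).$$
Comparing coefficients, for $1\le j\le\operatorname{rank}B$ we obtain
$$(s^\top Bs)\,e_{j-1}(B/s)=e_j(B)\,s^\top M_j(B)s,\qquad (s^\top Bs)\,e_j(B/s)=e_j(B)\,s^\top N_j(B)s.\tag{5}$$
The second identity also holds for $j=0$.

**Lemma 2.** *If $0\preceq B'\preceq B$ and $1\le j\le\operatorname{rank}B'$, then*
$$\|M_j(B)-M_j(B')\|_F\le3\log\frac{e_j(B)}{e_j(B')}.$$
*If $B-B'$ has rank one, the right side can be replaced by $3(1-e_j(B')/e_j(B))$.*

*Proof.* The matrix $e_j(B)M_j(B)$ is the coefficient of $z^j$ in
$$\det(I+zB)\,I-\operatorname{adj}(I+zB).\tag{6}$$
By continuity we may assume $B'\succ0$ in the first claim. Differentiate in the direction $H=B-B'$ at a point of the segment from $B'$ to $B$, working in a basis where that point is $\operatorname{diag}(b)$. The derivative of $\log e_j$ is $\rho=\sum_i\pi_iH_{ii}/b_i$.

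For $i\ne l$, formula (6) gives $\dot M_{il}=H_{il}\,e_{j-1}(b_{-i,-l})/e_j(b)$. The factor multiplying $H_{il}$ is at most $\min\{\pi_i/b_i,\pi_l/b_l\}$, and $H_{il}^2\le H_{ii}H_{ll}$. Hence $\sum_{i\ne l}\dot M_{il}^2\le\rho^2$.

On the diagonal, $\dot M_{ii}=\sum_l\operatorname{Cov}(\mathbf 1_{i\in T},\mathbf 1_{l\in T})H_{ll}/b_l$, where $T$ is the random subset from Section 2. The covariances with $i\ne l$ are non-positive, by Newton's inequality $e_{j-2}e_j\le e_{j-1}^2$ for $b_{-i,-l}$. For fixed $l$ the covariances sum to zero, because $|T|=j$. So their absolute values sum to at most $2\pi_l$, and $\sum_i|\dot M_{ii}|\le2\rho$. Thus $\|\dot M\|_F\le\sqrt5\rho$, and integration proves the first claim.

If $H$ has rank one, then every minor in (6) is affine along $B'+aH$. Therefore, for some scalar $\rho$ and matrix $X$,
$$e_j(B'+aH)=(1+a\rho)\,e_j(B'),\qquad M_j(B'+aH)=M_j(B')+\frac a{1+a\rho}X .$$
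The first claim with $a\to0$ gives $\|X\|_F\le3\rho$. Now set $a=1$. ∎

For a fixed vector $v$, write $f_j(B)=v^\top N_j(B)v$.

**Lemma 3.** *Suppose $v^\top Bv\le1$ and $1\le j\le\operatorname{rank}B$. Put $M=M_j(B)$, and let $h$ denote either $f$ or $1-f$. There is $M'\succeq0$ with $\operatorname{tr}M'=j$, $\|M'-M\|_F\le3$ and range contained in that of $B$, such that*
$$h_{j-1}(B/s)=h_j(B)\,\frac{s^\top M's}{s^\top Ms}\qquad\text{whenever }Bs\ne0.$$

*Proof.* If $f_j(B)=0$, then $Bv=0$ or $\operatorname{rank}B=j$. In both cases $f_{j-1}(B/s)=0$, and we take $M'=M$.

Otherwise $0<f_j(B)<1$ and $\operatorname{rank}(B/v)\ge j$. We have $(s^\top Bs)\,v^\top(B/s)v=(v^\top Bv)\,s^\top(B/v)s$, since both sides equal the same Gram determinant. Together with (5), this gives
$$f_{j-1}(B/s)=\frac{(v^\top Bv)\;s^\top(B/v)s\;e_{j-1}(B/v/s)}{(s^\top Bs)\,e_{j-1}(B/s)}=f_j(B)\,\frac{s^\top M_j(B/v)s}{s^\top Ms}.$$
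By Lemma 2 and (5), the traceless matrix $\Delta=M_j(B/v)-M$ satisfies
$$\|\Delta\|_F\le3\Big(1-\frac{f_j(B)}{v^\top Bv}\Big)\le3\,(1-f_j(B)).$$
For $h=f$ take $M'=M+\Delta$. For $h=1-f$ take $M'=M-\frac{f_j(B)}{1-f_j(B)}\Delta$. In both cases $M'\succeq0$, because $h_{j-1}(B/s)\ge0$ for every $s$. ∎

From now on, $s$ has i.i.d. entries distributed as $\xi$. The next lemma is the source of both thresholds.

**Lemma 4.** *(a) For $\beta\in(\theta,1)$ there is $\delta>0$ such that $\Pr(s^\top Ms<\delta\operatorname{tr}M)\le\beta$ for all $M\succeq0$.*

*(b) For $\beta\in(\omega,1)$ there is $\delta>0$ such that $\Pr(s^\top Ms<\delta\operatorname{tr}M)\le\beta^{\operatorname{tr}M}$ for all $0\preceq M\preceq I$.*

*Proof.* (a) Let $\delta<\varepsilon^2$. If $s^\top Ms<\delta\operatorname{tr}M$, then the eigenvectors $u$ with $|u^\top s|\le\varepsilon$ carry at least a fraction $1-\delta/\varepsilon^2$ of the trace. By Markov's inequality,
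$$\Pr(s^\top Ms<\delta\operatorname{tr}M)\le\frac{1}{1-\delta/\varepsilon^2}\ \sup_{u\in\operatorname{range}M,\ \|u\|=1}\Pr(|u^\top s|\le\varepsilon).\tag{7}$$
It remains to show that $\limsup\Pr(|u^\top s|\le\varepsilon)\le\theta$ along any sequence of unit vectors $u$ and radii $\varepsilon\to0$.

Sort the coordinates of each $u$ by decreasing magnitude, and pass to a subsequence along which they converge to $a_1,a_2,\dots$. By Lindeberg's theorem, $u^\top s$ converges in law to $Y=\sum_ia_i\xi_i+\sigma g$. Here $g$ is an independent standard Gaussian and $\sigma^2=1-\sum_ia_i^2$. The limit superior is at most $\Pr(Y=0)$, and there are three cases.

- If $\sigma>0$, this probability is zero.
- If $a_2\ne0$, it is at most $\sup_x\Pr(a_1\xi_1+a_2\xi_2=x)\le\sum_x\Pr(\xi=x)^2$, by Cauchy–Schwarz.
- Otherwise $Y=\pm\xi_1$, and it equals $\Pr(\xi=0)$.

(b) Let $G(x)=\sup_y\mathbb Ee^{-x(\xi-y)^2/2}$. This function decreases to $\omega$ as $x\to\infty$. For an independent copy $\xi'$ we have $G(x)^2\le\mathbb Ee^{-x(\xi-\xi')^2/4}$. So on each bounded interval, $G(x)\le e^{-cx}$ for some $c>0$. Choose $q>1$, $\beta_0\in(0,\beta)$ and $x_0$ such that $H=G^{1-1/q}$ satisfies $H(x_0)\le\beta_0$.

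Choose $\nu$ with $\mathbb Ee^{u\xi}\le e^{\nu u^2/2}$ for all $u$, and put $w=q\nu$. For $u=xy/(1+wx)$ we have the identity
$$-\frac x2(\xi-y)^2=-\frac{xy^2}{2(1+wx)}+u\xi-\frac{wu^2}2-\frac x2(\xi-wu)^2 .$$
Hölder's inequality therefore gives
$$\mathbb Ee^{-x(\xi-y)^2/2}\le H(x)\exp\Big(-\frac{xy^2}{2(1+wx)}\Big).$$

Use this to integrate out the first coordinate of $s$ in $e^{-s^\top Qs/2}$, for $Q\succeq0$. The result is at most $H(Q_{11})e^{-\tilde s^\top\tilde Q\tilde s/2}$, where $\tilde s$ holds the other coordinates and $I+w\tilde Q$ is the Schur complement of the first entry of $I+wQ$. In particular $\tilde Q\succeq0$ and $\|\tilde Q\|\le\|Q\|$. Iterating from $Q=tM$ produces numbers $x_a\in[0,t]$ with
$$\mathbb Ee^{-ts^\top Ms/2}\le\prod_aH(x_a),\qquad\prod_a(1+wx_a)=\det(I+wtM)\ge(1+wt)^{\operatorname{tr}M}.$$

Let $\eta=\log(1/\beta_0)/\log(1+wt)$. For large $t$ we have $H(x)\le(1+wx)^{-\eta}$ on $[0,t]$. On $[x_0,t]$ this follows from $H\le\beta_0$, and on $[0,x_0]$ it holds once $\eta$ is small. Hence $\mathbb Ee^{-ts^\top Ms/2}\le\beta_0^{\operatorname{tr}M}$. Markov's inequality finishes the proof for any $\delta$ with $e^{t\delta/2}\beta_0\le\beta$. ∎

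**Lemma 5.** *Let $0\preceq M\preceq I$ with $\operatorname{tr}M=j\ge1$, let $0<\delta\le1/2$, and let $\mathcal F=\{s^\top Ms\ge\delta j\}$. For a symmetric traceless $\Delta$, put $D=s^\top\Delta s/s^\top Ms$ on $\mathcal F$ and $D=0$ elsewhere. Then*
$$|\mathbb ED|\le C_\delta\|\Delta\|_F\,j^{-3/2},\qquad\|D\|_q\le C_{\delta,q}\|\Delta\|_F\,j^{-1}.$$

*Proof.* The Hanson–Wright inequality [RV13] gives $\|s^\top Xs-\operatorname{tr}X\|_q\le C_q\|X\|_F$ for every matrix $X$ and $q\ge1$. This implies the second bound. For the first, we have, both on and off $\mathcal F$,
$$\Big|D-\frac{s^\top\Delta s}j\Big|\le\frac{|s^\top\Delta s|\,|s^\top Ms-j|}{\delta j^2}.$$
Now use $\mathbb E[s^\top\Delta s]=0$, Cauchy–Schwarz and $\|M\|_F\le\sqrt j$. ∎

### A.1 Complete proof of Theorem 4

Assume $\|y\|=1$ and choose $v$ with $A^\top v=y$. Then
$$v^\top Kv=1,\qquad f_0(B_k)=y^\top P_\perp y,\qquad f_\ell(K)=y^\top(I-V_\ell)y.$$
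Fix $\beta_*\in(\omega,1)$, and take $\delta\le1/2$ small enough for Lemma 4(b) with $\beta_*$.

A *run from level* $\ell$ starts in the state $(B,j)=(K,\ell)$ and reads $s_1,s_2,\dots$ in order. It accepts a row $s$ if $s^\top M_j(B)s\ge\delta j$, and then moves to $(B/s,j-1)$. Otherwise it discards the row. It stops when $j=0$.

At level $j$, the acceptance event $\mathcal F$ has conditional probability at least $1-\beta_*^j$. By Lemma 3, an accepted row multiplies $h$ by $1+D$, with $\|\Delta\|_F\le3$. Lemma 5 and the binomial theorem give, for each integer $q\ge1$,
$$\mathbb E[(1+D)^q\mathbf 1_{\mathcal F}]=1+O(j^{-3/2}),\qquad\mathbb E[(1+D)^q\mid\mathcal F]=1+O(j^{-3/2}).\tag{8}$$

Let $\mathcal E=\mathcal E(\ell,t)$ be the event that the run accepts its first $t$ rows, and put $L=\ell-t$. A union bound and iteration of (8) yield
$$\Pr(\mathcal E^c)\le C\beta_*^L,\qquad\|h_L(B_t)\mathbf 1_{\mathcal E}\|_q\le C\,h_\ell(K).\tag{9}$$
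For $L\ge1$, expanding the square and using (8) with $q=1,2$ also gives
$$\mathbb E\big[(h_L(B_t)-h_\ell(K))^2\,\mathbf 1_{\mathcal E}\big]\le CL^{-1/2}h_\ell(K)^2.\tag{10}$$
When $h=f$, these bounds hold for every $v$, by homogeneity.

**Lower bounds.** Condition on $B_t$ and let $j=k-t$. With the matrices of Lemma 3, put $X=s^\top Ms$ and $X'=s^\top M's$. Then
$$\mathbb E[h_{j-1}(B_{t+1})\mid B_t]\ge h_j(B_t)\;\mathbb E[X'/X;\,X>0].$$
The last factor is at least $1-Cj^{-3/2}$ by (8). Since $X'=0$ whenever $X=0$, Cauchy–Schwarz shows that it is also at least $(\mathbb EX')^2/\mathbb E[XX']\ge c$. The product over $j$ is therefore bounded away from zero. The choices $h=f$ and $h=1-f$ give the two lower bounds.

**Proof of (1).** Choose $\theta<\beta_0<\beta_1<\beta^p$ and an integer $q>p$ with $\beta_1^{1/p-1/q}\le\beta$. Decrease $\delta$ so that Lemma 4(a) holds with $\beta_0$.

Let $B^{(\ell)}$ be the final matrix of the run from level $\ell$, and let $J_\ell$ be the number of rows it discards. The second estimate in (8) gives $\|v^\top B^{(\ell)}v\|_q\le Cf_\ell(K)$. Given the past, the number of rows discarded at level $j$ is geometric, with failure probability at most $\rho_j=\min\{\beta_0,\beta_*^j\}$. Hence
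$$\mathbb E\,\beta_1^{-J_\ell}\le\prod_{j\ge1}(1-\rho_j/\beta_1)^{-1}\le C .$$

Let $j^*$ be the least $j\ge0$ with $J_{k-j}\le j$. It is at most $k$, since $J_0=0$. If $j^*=j\ge1$, then $J_{k-j+1}\ge j$, so $\Pr(j^*=j)\le C\beta_1^j$. On the event $j^*=j$, the run from level $k-j$ uses only rows of $S$, so $B_k\preceq B^{(k-j)}$. The Minkowski and Hölder inequalities give
$$\|v^\top B_kv\|_p\le\sum_{j=0}^k\|v^\top B^{(k-j)}v\|_q\,\Pr(j^*=j)^{1/p-1/q}\le C\sum_{j=0}^k\beta^jf_{k-j}(K).$$

**Proof of (2).** Choose $\beta_*\in(\omega,\beta^p)$ and an integer $q>p$ with $\beta_*^{1/p-1/q}\le\beta$. Put $\mathcal E_j=\mathcal E(k+j,k)$ for $j<n-k$, and let $\mathcal E_{n-k}$ be the sure event.

Since $y^\top Py=1-v^\top B_kv\le1-f_j(B_k)$, estimate (9) gives
$$\|y^\top Py\,\mathbf 1_{\mathcal E_j}\|_q\le C\,y^\top V_{k+j}y.$$
For $j=n-k$ this holds because $V_n=I$. Let $j^*$ be the least $j$ for which $\mathcal E_j$ occurs. Then $\Pr(j^*=j)\le C\beta_*^j$ by (9). The same application of the Minkowski and Hölder inequalities proves (2). ∎

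## B Asymptotic analysis of low-rank approximation

We prove Theorem 2. For the uniform statements it suffices to treat an arbitrary sequence of matrices $A\in\mathcal A_k$. Constants may now depend on the sequence $(\lambda_i)$.

**Lemma 6.** *(i) For $0<a<\alpha$ and large $k$, we have $\bar P_\perp(k-j)\preceq Ca^{-j}\bar P_\perp(k)$ for $0\le j\le k$.*

*(ii) If $\alpha=1$, then $\gamma_{k+j}/\gamma_k\to1$ for each fixed integer $j$.*

*(iii) If $\alpha<1$, then $\gamma_{k+j}\sqrt{\lambda_{k+j}\lambda_{k+j+1}}\to1$ for each fixed integer $j$.*

*Proof.* Let $\phi(x)=x/(1+x)$ and $d(\gamma)=\sum_{i\le n}\phi(\gamma\lambda_i)$. Fix $b\in(0,\alpha)$ and $\eta\in(0,1)$. Choose $i_0$ with $\lambda_{i+1}\ge b\lambda_i$ for $i\ge i_0$. Shifting the index gives
$$d(\gamma/b)-d(\gamma)\ge\phi(\gamma\lambda_{i_0})-\phi(\gamma\lambda_n).$$
We have $\gamma\ge d(\gamma)/\sum_i\lambda_i$ and $\phi(\gamma\lambda_n)\le d(\gamma)/n$. So there is a fixed $j_0$ such that, for large $k$, the right side is at least $1-\eta$ whenever $j_0\le d(\gamma)\le2k$. Hence
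$$\gamma_{l}/\gamma_j\le b^{-\lceil(l-j)/(1-\eta)\rceil}\qquad(j_0\le j\le l\le2k).$$
This proves (ii), and it proves (i) when $k-j\ge j_0$. The remaining cases follow from $I\preceq(1+\gamma_{j_0}\lambda_1)\bar P_\perp(j_0)$, since $\gamma_{j_0}$ decreases with $n$.

If $\alpha<1$, then $\lambda_{i+l}/\lambda_i\le Cb^l$ for any fixed $b\in(\alpha,1)$. Dominated convergence gives
$$d\big(z/\sqrt{\lambda_k\lambda_{k+1}}\big)-k\ \longrightarrow\ \sum_{i\ge0}\big[\phi(z\alpha^{i+1/2})-\phi(z^{-1}\alpha^{i+1/2})\big].$$
The limit is strictly increasing in $z$ and vanishes at $z=1$. The same argument applies at $k+j$, which proves (iii). ∎

If $\alpha>\theta$, choose $p>1$ and $\theta^{1/p}<\beta<a<\alpha$. Then (1) and Lemmas 1 and 6(i) give
$$\|y^\top P_\perp y\|_p\le C\,y^\top\bar P_\perp(k)y,\qquad\|\operatorname{tr}B_k\|_p\le Ck/\gamma_k.\tag{11}$$
The normalized errors are thus uniformly integrable, and it remains to find their limits in law.

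### B.1 Proof of Theorem 2(a)

Put $\tau=k/\gamma_k$. By Theorem 1(a), Lemma 6 and dominated convergence, $\limsup_k\mathbb E\operatorname{tr}B_{k-J}/\tau\le C$ for each fixed $J$, with $C$ independent of $J$. Lemma 4(a) and Cauchy–Schwarz give
$$c\,(\mathbb E\|B_t\|)^2\le(\mathbb E\|B_ts_{t+1}\|)^2\le\mathbb E[\operatorname{tr}B_t-\operatorname{tr}B_{t+1}]\cdot\mathbb E\operatorname{tr}B_t .$$
Summing over $k-J\le t<k-L$ yields $c(J-L)(\mathbb E\|B_{k-L}\|)^2\le(\mathbb E\operatorname{tr}B_{k-J})^2$. Since $J$ is arbitrary, $\mathbb E\|B_{k-L}\|=o(\tau)$ for each fixed $L$.

Fix $L$, write $B=B_{k-L}$, and take any sequence of vectors $v$ with $A^\top v\ne0$. Apply (10) to $v$ and to the coordinate vectors. By (9) and Chebyshev's inequality, with probability at least $1-CL^{-1/4}$,
$$|f_L(B)/f_k(K)-1|\le L^{-1/8},\qquad\operatorname{tr}B\ge\operatorname{tr}N_L(B)\ge\tfrac12\operatorname{tr}N_k(K).$$
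Lemmas 1 and 6(ii) show that $I-V_k=(1+o(1))\bar P_\perp(k)$ in the semi-definite order. So on this event $\|B\|/\operatorname{tr}B\to0$ in probability. This has two consequences.

First, $\|M_L(B)\|\le\|B\|e_{L-1}(B)/e_L(B)\le L\|B\|/(\operatorname{tr}B-L\|B\|)\to0$. Hence $v^\top Bv/f_L(B)\to1$.

Second, each of the last $L$ rows multiplies $v^\top B_tv$ by $1-X/(s^\top B_ts)$, where $X=(v^\top B_ts)^2/v^\top B_tv$ has conditional mean at most $\|B\|$. We have $\operatorname{tr}B_t\ge\operatorname{tr}B-L\|B\|$, and Hanson–Wright gives $s^\top B_ts/\operatorname{tr}B_t\to1$. So each of these factors tends to $1$ in probability.

Letting $L\to\infty$ shows that $v^\top B_kv/f_k(K)\to1$ in probability. The claim now follows from (11). ∎

### B.2 Proof of Theorem 2(b)

Let $u_i$ be the eigenvectors of $K$, and fix $R\ge1$. Put
$$K'=\sum_{i\le k+R}\lambda_iu_iu_i^\top,\qquad\Pi_0=\sum_{i\le k+R}u_iu_i^\top.$$
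Let $B_t'$ and $\Pi_t$ be their Schur complements along $s_1,\dots,s_t$. Then $B_t'\preceq B_t$, and $\Pi_t$ is the orthogonal projection onto the range of $B_t'$.

**Step 1: The kernel is asymptotically Gaussian.** Apply (10) to the run started at $(\Pi_0,k)$, and write $\mathcal G_L$ for its event $\mathcal E(k,k-L)$. A projection $\Pi$ of rank $j+R$ satisfies $N_j(\Pi)=\frac R{j+R}\Pi$. Therefore
$$\mathbb E\Big[\Big(\frac{k+R}{L+R}\,v^\top\Pi_{k-L}v-v^\top\Pi_0v\Big)^2\mathbf 1_{\mathcal G_L}\Big]\le CL^{-1/2}(v^\top\Pi_0v)^2.\tag{12}$$
Summing over coordinate vectors gives $\mathbb E[\sum_a(\Pi_{k-L})_{aa}^2\mathbf 1_{\mathcal G_L}]\le C(L+R)^2/k$. Take $L=\lfloor\log k\rfloor$ and use the monotonicity of $\Pi_t$. For every fixed $L$ we obtain
$$\max_a(\Pi_{k-L})_{aa}\to0\quad\text{in probability}.\tag{13}$$

Fix $L$ and condition on the first $k-L$ rows. On $\mathcal G_L$, let $O$ be an $m\times(L+R)$ orthonormal basis for the range of $\Pi_{k-L}$. Let $Y$ be the product of the last $L$ rows of $S$ with $O$. Then $\Pi_k=O(I-Y^\dagger Y)O^\top$. By (13) and Lindeberg's theorem, the conditional law of $Y$ approaches that of a standard Gaussian matrix. Hence $I-Y^\dagger Y$ approaches a uniformly random rank-$R$ projection in $\mathbb R^{L+R}$.

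Fix an integer $l$, and let $U=[u_{k+R},u_{k+R-1},\dots,u_{k+R-l}]$. By (12) and polarization, $F=\sqrt{(k+R)/(L+R)}\,O^\top U$ satisfies $\mathbb E[\|F^\top F-I\|_F^2\mathbf 1_{\mathcal G_L}]\le C_lL^{-1/2}$. Moreover,
$$(k+R)\,U^\top\Pi_kU=(L+R)\,F^\top(I-Y^\dagger Y)F.$$
A fixed block of a Haar orthogonal matrix, scaled by the square root of the dimension, converges to a standard Gaussian matrix. Letting $k\to\infty$ and then $L\to\infty$ therefore gives
$$\Pr(\operatorname{rank}\Pi_k=R)\to1,\qquad k\,U^\top\Pi_kU\Rightarrow(g_a^\top g_b)_{0\le a,b\le l}.\tag{14}$$

**Step 2: The truncated error.** Let $Q$ be an orthonormal basis for the range of $\Pi_k$. On the range of $K'$, the matrix $K'^{-1/2}B_k'K'^{-1/2}$ is the orthogonal projection onto the span of $K'^{-1/2}Q$. Thus $B_k'=Q(Q^\top K'^\dagger Q)^{-1}Q^\top$. With $z_i=\sqrt k\,Q^\top u_{k+R-i}$, this gives
$$\frac{\operatorname{tr}B_k'}{k\lambda_{k+R}}=\operatorname{tr}\Big(\sum_{i=0}^{k+R-1}\frac{\lambda_{k+R}}{\lambda_{k+R-i}}\,z_iz_i^\top\Big)^{-1}.$$
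The weights converge to $\alpha^i$ and are at most $Cb^i$ for some $b<1$. By (12), the terms with $i>l$ have expected trace at most $C(L+R)b^l$ on $\mathcal G_L$. They are negligible if we choose first $L$ and then $l$ large. So (14) and Lemma 6(iii) imply
$$Z_{k,R}:=\frac{\operatorname{tr}B_k'}{k/\gamma_k}\ \Rightarrow\ Z^{(R)}:=\alpha^{R-1/2}\operatorname{tr}W_R^{-1}.$$

**Step 3: Removing the truncation.** Consider the run started at $(K',k+1)$ with a small threshold $\delta$. Let $\mathcal E$ be the event that it accepts the first $k$ rows. At a fixed level $j$, statement (13) shows that unit vectors in the range of $M_j$ have uniformly small entries. By the central limit theorem and (7) with $\varepsilon^2=2\delta$, the first rejection occurs at that level with probability at most $4\sqrt\delta+o(1)$. Hence, for every $R$,
$$\limsup_k\Pr(\mathcal E^c)\le\sum_{j\ge1}\min\{4\sqrt\delta,\beta_*^j\},$$
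and the right side tends to zero with $\delta$.

Put $d_t=\log(e_j(B_t)/e_j(B_t'))\ge0$, where $j=k+1-t$. For an accepted row $s$, identity (5) and the inequality $s^\top B_ts\ge s^\top B_t's$ give
$$d_{t+1}\le d_t+\frac{s^\top\Delta s}{s^\top M_j(B_t')s},\qquad\Delta=M_j(B_t)-M_j(B_t').$$
Lemma 2 gives $\|\Delta\|_F\le3d_t$. By Lemma 5, each step multiplies the expectation by at most $1+C_\delta j^{-3/2}$, so $\mathbb E[d_k\mathbf 1_{\mathcal E}]\le C_\delta d_0$. Here $d_k=\log(Z_k/Z_{k,R})$, where $Z_k=\gamma_k\operatorname{tr}B_k/k$. By Lemmas 1 and 6(iii),
$$1-e^{-d_0}\le\frac1{\mu_k}\sum_{i>k+R}\lambda_i\le\gamma_{k+1}\sum_{i>k+R}\lambda_i\longrightarrow\frac{\alpha^{R-1/2}}{1-\alpha}.$$

It follows that $\lim_R\limsup_k\Pr(d_k>\varepsilon)=0$ for every $\varepsilon>0$. So the laws of $\log Z^{(R)}$ form a Cauchy sequence in the Prokhorov metric, and $Z_k$ and $Z^{(R)}$ have a common limit in law $Z\in(0,\infty)$.

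By (11), $\mathbb EZ_k\to\mathbb EZ<\infty$. Fatou's lemma and $Z_{k,R}\le Z_k$ give $\mathbb EZ^{(R)}\le\mathbb EZ\le\liminf_R\mathbb EZ^{(R)}$. This proves the stated limit, with $\Phi(\alpha)=\sup_R\mathbb EZ^{(R)}$. The Gaussian case, where $\theta=0$, shows that $\Phi$ is finite on all of $(0,1)$.

**Step 4: The constant exceeds one.** Take a Gaussian sketch and $K=\operatorname{diag}(\alpha^{i-1})_{i\le n}$. Then $SKS^\top$ is a partial sum of $W_k$. By dominated convergence we can choose $n\ge2k^2$ so large that $\mathbb E\operatorname{tr}(SKS^\top)^{-1}\sim\mathbb E\operatorname{tr}W_k^{-1}$. Each diagonal entry of $(SKS^\top)^{-1}$ has the law of $1/(s_k^\top B_{k-1}s_k)$. We thus have two expressions for the constant:
$$\Phi=\lim_k k\alpha^{k-1/2}\,\mathbb E\frac1{s_k^\top B_{k-1}s_k}=\lim_k\frac{\mathbb E\operatorname{tr}B_k}{k\alpha^{k-1/2}}.$$
Multiplying them and applying Cauchy–Schwarz gives
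$$\Phi\ge\limsup_k\mathbb E\sqrt{\Lambda(B_{k-1})},\qquad\Lambda(B):=\mathbb E_g\frac1{g^\top Bg}\cdot\mathbb E_g\operatorname{tr}(B/g),\tag{15}$$
where $g$ is a standard Gaussian vector.

To evaluate $\Lambda$, let $B=\operatorname{diag}(b)$ have rank at least three. Let $\zeta$ be an independent standard exponential variable, and put
$$X_i=\Big(1+\frac{2b_i\zeta}{\sum_{l\ne i}b_lg_l^2}\Big)^{1/2},\qquad p_i=\mathbb E\frac{b_ig_i^2}{g^\top Bg}.$$
Write $1/x=\int_0^\infty e^{-tx}dt$ and integrate out $g_i$. This gives
$$b_i\,\mathbb E\frac1{g^\top Bg}=\mathbb EX_i-1,\qquad p_i=1-\mathbb EX_i^{-1}.$$
Since $\mathbb E\operatorname{tr}(B/g)=\sum_ib_i(1-p_i)$ and $\sum_ip_i=1$, we obtain
$$\Lambda(B)=1+\sum_i\big(\mathbb EX_i\,\mathbb EX_i^{-1}-1\big).$$
Every summand is non-negative by Jensen's inequality.

Suppose now that $b_1\ge\varepsilon\operatorname{tr}B$. By Markov's inequality, the coefficient of $\zeta$ in $X_1^2$ is at least $\varepsilon$ with probability at least $1/2$. The function $a\mapsto\mathbb E(1+a\zeta)^{1/2}\,\mathbb E(1+a\zeta)^{-1/2}$ is continuous, exceeds $1$ for $a>0$, and tends to $\pi/2$ at infinity. Its infimum over $a\ge\varepsilon$ therefore exceeds $1$. Conditioning on $g$ and using Cauchy–Schwarz gives $\Lambda(B)\ge1+c_\varepsilon$ for some $c_\varepsilon>0$.

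It remains to check this hypothesis for $B_{k-1}$. Step 3 gives $\operatorname{tr}B_{k-1+j}/(k\alpha^{k-3/2})\Rightarrow\alpha^jZ$ for each fixed $j\ge0$. Since $0<Z<\infty$, there is a fixed $j$ such that $\operatorname{tr}B_{k-1+j}\le\frac12\operatorname{tr}B_{k-1}$ with probability at least $1/2$ for large $k$. Each row removes at most $\|B_{k-1}\|$ from the trace, so on this event $\|B_{k-1}\|\ge\operatorname{tr}B_{k-1}/(2j)$. Now (15) gives $\Phi>1$.

Finally, the choice $R=1$ gives
$$\Phi(\alpha)\ge\sqrt\alpha\int_0^\infty\prod_{i\ge0}(1+2t\alpha^i)^{-1/2}\,dt.$$
For $\alpha\le1/2$ and $\alpha^{-1}\le t\le\alpha^{-2}$, the integrand is at least $1/(3e^2t\sqrt\alpha)$. Hence $\Phi(\alpha)\ge\frac1{23}\log\frac1\alpha$. For $\alpha>1/2$ this bound follows from $\Phi>1$. ∎

### B.3 Proof of Theorem 2(c)

The lower bound on the supremum is (4). For the upper bound, fix $\beta\in(\theta,1)$. Since $\beta>\alpha$, we have
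$$\operatorname{tr}N_j(K)=(j+1)\mu_j\le(j+1)\sum_{i>j}\lambda_i\le C(j+1)\beta^j.$$
The middle inequality holds because every $(j+1)$-subset contains an index larger than $j$. Now (1) gives $\mathrm{Err}(A,k)\le C(k+1)^2\beta^k$, and we let $\beta\downarrow\theta$.

For the infimum, the Eckart–Young theorem gives $\mathrm{Err}(A,k)\ge\lambda_{k+1}=(\alpha+o(1))^k$. Conversely, fix $k$ and $n=k^2$. Let the left singular vectors, collected in $U$, be normalized indicators of $n$ disjoint blocks of equal size. As the block size grows, $SU$ converges in law to a standard Gaussian matrix. The error is a bounded function of $SU$ that is continuous at matrices of full rank. So $\mathrm{Err}(A,k)$ converges to its Gaussian value, which is $(\alpha+o(1))^k$ by part (b). ∎
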